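# Differentiable gap functions and Hölder continuity for monotone set-valued variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Wang gave a condition under which the Moreau–Yosida regularization of their gap function for a set-valued variational inequality is differentiable everywhere. We study what this differentiability forces on a monotone mapping in the interior of the constraint set. The natural residual must be single-valued and locally Hölder continuous with exponent 1/4. The mapping itself is forced to be single-valued exactly when the constraint set is smooth. If the boundary is of class $C^{1,\kappa}$, the mapping is locally Hölder continuous with exponent $\kappa/(2+\kappa)$; without constraints the exponent is 1/3. Strongly monotone examples in dimension at most four show that these exponents are optimal. For unconstrained monotone problems, we deduce that the extragradient method keeps its constant step size and its $O(1/N)$ rate when only the norm of the mapping is Lipschitz continuous.

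*Keywords:* Set-valued variational inequality; Gap function; Monotone mapping; Hölder continuity; Extragradient method

## 1. Introduction

In what follows, $K\subset R^n$ is a closed convex set with nonempty interior, and $G:R^n\to2^{R^n}$ is upper semicontinuous with nonempty compact convex values. The associated set-valued variational inequality is to

$$\text{find } x^*\in K \text{ and } u^*\in G(x^*)\quad\text{with}\quad\langle u^*,y-x^*\rangle\ge0,\ \ \forall y\in K.\tag{1.1}$$

Fan and Wang [1] extended to (1.1) the regularized gap function of Auchmuty [2] and Fukushima [3], and its Moreau–Yosida regularization, due to Yamashita and Fukushima [4]. For $\alpha,\lambda>0$, these functions are

$$f(x;\alpha)=\min_{u\in G(x)}\max_{y\in K}\{\langle u,x-y\rangle-\alpha\|x-y\|^2\},\tag{1.2}$$

$$\phi_f(x;\alpha,\lambda)=\min_{z\in K}\{f(z;\alpha)+\lambda\|x-z\|^2\}.\tag{1.3}$$

The zeros of $\phi_f$ are the solutions of (1.1). By [1, Proposition 3.1], $\phi_f$ is differentiable if the minimizer in (1.3) is unique for every $x$. This suggests that (1.3) can turn a set-valued problem into a smooth one. We ask when it does so: *how irregular can a monotone mapping be if $\phi_f$ is differentiable?*

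Earlier work on gap functions proceeds from the mapping to the function. Fukushima [3] showed that $f$ is continuously differentiable when $G$ is. Generalized derivatives of $f$ for nonsmooth single-valued mappings were studied in [5,6].

The closest results in the converse direction concern $K=R^n$ and $G=\nabla\varphi$, where (1.2) becomes the eikonal equation $\|\nabla\varphi\|^2=4\alpha f$. If $f$ is constant, then $\nabla\varphi$ is locally Lipschitz; see Caffarelli and Crandall [7] and Ignat [8]. Lê and Tapia-García [9] treated other norms, and semiconcavity estimates for nonconstant data can be found in [10,11]. For each $\beta>1/2$, Boulmezaoud, Daniilidis and Lê [12, Remark 3.4] gave a convex $\varphi$ such that $\|\nabla\varphi\|^2$ is convex but $\nabla\varphi$ is not $\beta$-Hölder. All these results concern gradients. We know of no corresponding Hölder estimate for general monotone mappings.

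We answer the question both for $G$ and for the natural residual

$$R(x)=\{x-P_K(x-u/(2\alpha)):u\in G(x)\}.$$

If $G$ is monotone and $\phi_f$ is differentiable on $R^n$ for one pair $(\alpha,\lambda)$, then the following local Hölder exponents hold on $\operatorname{int}K$.

| Constraint set | $G$ | $R$ |
|---|---|---|
| arbitrary | may be multivalued | $1/4$ |
| class $C^{1,\kappa}$, $0<\kappa<1$ | $\kappa/(2+\kappa)$ | $(1+\kappa)/(4+2\kappa)$ |
| class $C^{1,1}$, including $R^n$ | $1/3$ | $1/3$ |

Each exponent is optimal over its class of sets, even for strongly monotone $G$ and convex $f$. Multivalued examples exist on every nonsmooth $K$ and on no smooth $K$. Thus, on a ball or on the whole space, the hypothesis of [1, Proposition 3.1] fails for all parameters once a monotone $G$ is multivalued at one interior point. The exponent $1/3$ reflects the absence of a potential, since for gradients on $R^n$ it improves to $1/2$.

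Section 2 collects notation and auxiliary facts. We prove the Hölder estimates in Section 3 and their optimality in Section 4. Section 5 gives a global estimate for unconstrained problems and applies it to the extragradient method.

## 2. Preliminaries

Replacing $(G,\alpha,\lambda)$ by $(G/(2\alpha),1/2,\lambda/(2\alpha))$ divides $f$ and $\phi_f$ by $2\alpha$ and leaves $R$ unchanged. **We therefore take $\alpha=1/2$ from now on**, and write $f(x)$ and $\phi_f(x;\lambda)$. The letter $C$ denotes a constant that may change from line to line.

Let $N_K$ be the normal cone mapping of $K$. For $x,u\in R^n$, put

$$p=P_K(x-u),\qquad r=r(x,u)=x-p,\qquad\zeta=x-u-p\in N_K(p),$$

so that $u=r-\zeta$. The inner maximum in (1.2) is attained at $y=p$ and equals

$$g(x,u)=\tfrac12\|r\|^2+\langle\zeta,p-x\rangle.\tag{2.1}$$

The function $g$ is locally Lipschitz, and it is convex in $u$. Expanding squares gives

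$$g(x,u)-\langle u,x-y\rangle+\tfrac12\|x-y\|^2=\tfrac12\|y-p\|^2+\langle\zeta,p-y\rangle.\tag{2.2}$$

By [1, Lemma 3.1], $f(x)=\min_{u\in G(x)}g(x,u)$ is lower semicontinuous and is nonnegative on $K$.

**Definition 2.1.** The mapping $G$ is *monotone* if

$$\langle u-v,x-y\rangle\ge\mu\|x-y\|^2,\qquad\forall x,y\in R^n,\ u\in G(x),\ v\in G(y),$$

holds with $\mu=0$, and *strongly monotone* if it holds with some $\mu>0$. It is *strongly monotone with respect to a solution $x^*$*, with modulus $\mu>0$, if $\langle u,x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x\in K$ and $u\in G(x)$.

**Definition 2.2.** The set $K$ is *smooth* if, at each $p\in\partial K$, the cone $N_K(p)$ is generated by one unit vector $\nu(p)$. It is *of class $C^{1,\kappa}$*, $0<\kappa\le1$, if in addition $\nu$ is $\kappa$-Hölder on bounded subsets of $\partial K$. In particular, $R^n$ is of class $C^{1,1}$.

The first lemma is a known property of Moreau envelopes; see Wang [13]. We include the short argument.

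**Lemma 2.1.** (i) *If $\phi_f(\cdot;\lambda)$ is differentiable on $R^n$ for some $\lambda>0$, then $f$ is locally Lipschitz on $\operatorname{int}K$.*

(ii) *If $f$ is convex on $K$, then for every $\lambda>0$ the minimizer in (1.3) is unique, and $\phi_f(\cdot;\lambda)$ is convex and continuously differentiable.*

**Proof.** Part (ii) is [14, Theorem 2.26]. For (i), let $F=f+\lambda\|\cdot\|^2$ on $K$ and $F=+\infty$ elsewhere. Since $\phi_f(x;\lambda)=\lambda\|x\|^2-F^*(2\lambda x)$, the conjugate $F^*$ is differentiable.

Let $z\in\operatorname{int}K$. As $0\le F^{**}\le F$, there is $\xi\in\partial F^{**}(z)$, and then $z=\nabla F^*(\xi)$. The supremum defining $F^*(\xi)$ is attained, because $F$ is lower semicontinuous and $F\ge\lambda\|\cdot\|^2$. Every maximizer belongs to $\partial F^*(\xi)=\{z\}$. Hence $F(z)=\langle\xi,z\rangle-F^*(\xi)=F^{**}(z)$. Thus $F$ is convex, and so locally Lipschitz, on $\operatorname{int}K$. □

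The next lemma combines two known ideas: the transportation formula for enlargements of monotone operators [15] and their Brønsted–Rockafellar property [16].

**Lemma 2.2.** *Let $G$ be monotone, $x_i\in K$ and $u_i\in G(x_i)$, $i=1,2$. Put*

$$\bar x=\tfrac12(x_1+x_2),\qquad\bar u=\tfrac12(u_1+u_2),\qquad\varepsilon=\tfrac14\langle u_1-u_2,x_1-x_2\rangle.$$

*For each $\tau>0$ there is $z\in K$ such that*

$$\|z-\bar x\|\le\sqrt{\varepsilon/\tau}\qquad\text{and}\qquad f(z)\le g\big(z,\bar u+\tau(\bar x-z)\big).$$

**Proof.** Under our standing assumptions a monotone $G$ is maximal monotone, and so is $G+N_K$ [14, Corollary 12.44]. Minty's theorem [14, Theorem 12.12] gives $z\in K$ and $v\in G(z)$ such that

$$w:=\bar u+\tau(\bar x-z)\in v+N_K(z).$$

Averaging the two inequalities $\langle w-u_i,z-x_i\rangle\ge0$ yields

$$0\le\langle w-\bar u,z-\bar x\rangle+\varepsilon=\varepsilon-\tau\|z-\bar x\|^2.$$

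Moreover, $\langle v,z-y\rangle\le\langle w,z-y\rangle$ for all $y\in K$. Therefore $f(z)\le g(z,v)\le g(z,w)$. □

**Lemma 2.3.** *Let $K$ be of class $C^{1,\kappa}$ and let $B$ be bounded. There is $C$ such that, for all $z\in K\cap B$ and $p_1,p_2\in\partial K\cap B$,*

$$\|\nu(p_1)-\nu(p_2)\|\le C\varepsilon^{\kappa/(1+\kappa)},\qquad\text{where }\ \varepsilon=\max_{i}\langle\nu(p_i),p_i-z\rangle.$$

**Proof.** We have $0\le\varepsilon\le\operatorname{diam}B$ and $z+\varepsilon\nu(p_1)\notin\operatorname{int}K$. Hence some $b\in\partial K$ satisfies $\|b-z\|\le\varepsilon$, and $\langle\nu(p_i),p_i-b\rangle\le2\varepsilon$. Let $H\ge1$ be a Hölder constant of $\nu$ on the boundary points within distance $1+\operatorname{diam}B$ of $B$.

Fix $i$ and suppose $d=\|\nu(p_i)-\nu(b)\|>0$. Put

$$e=(\nu(p_i)-\nu(b))/d,\qquad s=(d/(2H))^{1/\kappa}\le1,\qquad y=b+se.$$

Then $\langle\nu(p_i),e\rangle=d/2=-\langle\nu(b),e\rangle$. If $y\notin K$, the point $y'=P_K(y)$ satisfies $\|y'-b\|\le s$ and

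$$0<\langle\nu(y'),y-y'\rangle\le\langle\nu(y'),y-b\rangle\le s(-d/2+Hs^\kappa)=0,$$

which is impossible. So $y\in K$, and $0\ge\langle\nu(p_i),y-p_i\rangle\ge sd/2-2\varepsilon$. This gives $d\le C\varepsilon^{\kappa/(1+\kappa)}$. The triangle inequality finishes the proof. □

## 3. Hölder continuity

We measure the strict convexity of $g(x,\cdot)$ by

$$\Delta(x;u_1,u_2)=\tfrac12g(x,u_1)+\tfrac12g(x,u_2)-g\big(x,\tfrac12(u_1+u_2)\big).$$

The geometry of $K$ bounds $\Delta$ from below, while monotonicity and the regularity of $f$ bound it from above.

**Lemma 3.1.** *Let $x\in\operatorname{int}K$ and $u_1,u_2\in R^n$. Put $\Delta=\Delta(x;u_1,u_2)$ and $\eta=|g(x,u_1)-g(x,u_2)|$.*

(i) *We have $\|r(x,u_1)-r(x,u_2)\|^2\le8\Delta$.*

(ii) *If $K$ is smooth and $\Delta=\eta=0$, then $u_1=u_2$.*

(iii) *If $K$ is of class $C^{1,\kappa}$, then*

$$\|u_1-u_2\|\le C\big(\Delta^{\kappa/(1+\kappa)}+\eta\big),$$

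*uniformly for $x$ in a compact subset of $\operatorname{int}K$ and $u_1,u_2$ in a bounded set.*

**Proof.** Let $p_i,r_i,\zeta_i$ correspond to $(x,u_i)$, and let $\bar p=P_K(x-(u_1+u_2)/2)$. Adding (2.2) for $u_1$ and $u_2$, with $y=\bar p$, gives

$$2\Delta=\sum_{i=1}^2\Big(\tfrac12\|\bar p-p_i\|^2+\langle\zeta_i,p_i-\bar p\rangle\Big).\tag{3.1}$$

All four terms are nonnegative. Thus $2\Delta\ge\frac14\|p_1-p_2\|^2$, which proves (i).

Choose $\rho>0$ such that $K$ contains the closed ball of radius $\rho$ about $x$. Then

$$\langle\zeta,p-x\rangle\ge\rho\|\zeta\|,\qquad\forall p\in K,\ \zeta\in N_K(p).\tag{3.2}$$

In case (ii), we have $p_1=p_2=:p$, and (2.1) gives $\langle\zeta_1,p-x\rangle=\langle\zeta_2,p-x\rangle$. Since $N_K(p)$ is a ray or $\{0\}$, (3.2) implies $\zeta_1=\zeta_2$. Hence $u_1=u_2$.

In case (iii), $\rho$ can be chosen uniformly, and $p_i,\bar p,\zeta_i,\Delta$ stay bounded. By (2.1) and (i),

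$$|\langle\zeta_2,p_2-x\rangle-\langle\zeta_1,p_1-x\rangle|\le\eta+C\sqrt\Delta.\tag{3.3}$$

Put $t_i=\|\zeta_i\|$ and assume $t_1\le t_2$. If $t_1=0$, then (3.2) and (3.3) give $\|\zeta_1-\zeta_2\|\le C(\eta+\sqrt\Delta)$.

If $t_1>0$, then $\zeta_i=t_i\nu_i$ with $\nu_i=\nu(p_i)$. By (3.1), $\langle\nu_i,p_i-\bar p\rangle\le2\Delta/t_1$. Lemma 2.3 therefore yields

$$t_1\|\nu_1-\nu_2\|\le Ct_1^{1/(1+\kappa)}\Delta^{\kappa/(1+\kappa)}\le C\Delta^{\kappa/(1+\kappa)}.\tag{3.4}$$

Furthermore,

$$\begin{aligned}\rho(t_2-t_1)&\le(t_2-t_1)\langle\nu_2,p_2-x\rangle\\&=\langle\zeta_2,p_2-x\rangle-\langle\zeta_1,p_1-x\rangle+t_1\langle\nu_1-\nu_2,p_2-x\rangle+\langle\zeta_1,p_1-p_2\rangle.\end{aligned}$$

We estimate the right side by (3.3), (3.4) and (i), noting that $\sqrt\Delta\le C\Delta^{\kappa/(1+\kappa)}$. Since $\|\zeta_1-\zeta_2\|\le t_1\|\nu_1-\nu_2\|+t_2-t_1$, in both cases

$$\|\zeta_1-\zeta_2\|\le C(\Delta^{\kappa/(1+\kappa)}+\eta).$$

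Now (iii) follows from $u_i=r_i-\zeta_i$ and (i). □

**Lemma 3.2.** *Let $G$ be monotone and let $f$ be locally Lipschitz on $\operatorname{int}K$.*

(i) *If $x\in\operatorname{int}K$, then $g(x,u)=f(x)$ for every $u\in G(x)$.*

(ii) *For each closed ball $Q\subset\operatorname{int}K$ there is $C$ with the following property. If $x_i\in Q$, $u_i\in G(x_i)$, $\delta=\|x_1-x_2\|$ and $d=\|u_1-u_2\|$, then*

$$|g(x_1,u_1)-g(x_1,u_2)|\le C\delta,\qquad\Delta(x_1;u_1,u_2)\le C(\delta+\sqrt{d\delta}).\tag{3.5}$$

**Proof.** (i) Let $u$ be an exposed point of $G(x)$, that is, the only maximizer of some $\langle\cdot,e\rangle$ on $G(x)$. For small $t>0$, choose $u_t\in G(x+te)$ with $g(x+te,u_t)=f(x+te)$. Monotonicity gives $\langle u_t-u,e\rangle\ge0$. Since $G$ is locally bounded and has closed graph, $u_t\to u$ as $t\downarrow0$. Continuity of $f$ and $g$ then gives $g(x,u)=f(x)$.

A compact convex set is the closed convex hull of its exposed points [17, Theorem 18.7]. By convexity, $g(x,\cdot)\le f(x)$ on $G(x)$. The reverse inequality holds by definition.

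(ii) Take a slightly larger concentric closed ball $Q'\subset\operatorname{int}K$. On $Q'$, the function $f$ is Lipschitz and $G$ is bounded. By (i),

$$g(x_1,u_1)=f(x_1),\qquad|g(x_1,u_2)-f(x_1)|\le C\delta.\tag{3.6}$$

This proves the first estimate. As $\Delta$ is bounded, it suffices to prove the second for small $\delta$.

Apply Lemma 2.2 with $\tau=1$. Then $\|z-\bar x\|\le\frac12\sqrt{d\delta}$, so $z\in Q'$ for small $\delta$. Consequently,

$$f(x_1)-C(\delta+\sqrt{d\delta})\le f(z)\le g(z,\bar u+\bar x-z)\le g(x_1,\bar u)+C(\delta+\sqrt{d\delta}).$$

Together with (3.6), this proves (3.5). □

**Theorem 3.1.** *Let $G$ be monotone. Suppose that $\phi_f(\cdot;\lambda)$ is differentiable on $R^n$ for some $\lambda>0$, or only that $f$ is locally Lipschitz on $\operatorname{int}K$. Then the following hold on $\operatorname{int}K$.*

(i) *$R$ is single-valued and locally $1/4$-Hölder.*

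(ii) *If $K$ is smooth, then $G$ is single-valued and continuous.*

(iii) *If $K$ is of class $C^{1,\kappa}$, then $G$ is locally $\frac{\kappa}{2+\kappa}$-Hölder and $R$ is locally $\frac{1+\kappa}{4+2\kappa}$-Hölder.*

**Proof.** By Lemma 2.1(i), Lemma 3.2 applies. We use its notation and write $\Delta=\Delta(x_1;u_1,u_2)$. Lemma 3.1(i) and the nonexpansiveness of $P_K$ give

$$\|r(x_1,u_1)-r(x_2,u_2)\|\le\sqrt{8\Delta}+2\delta\le C\big(\delta^{1/2}+(d\delta)^{1/4}\big).\tag{3.7}$$

Since $d$ is bounded, (i) follows.

If $x_1=x_2$, both left sides in (3.5) vanish. For smooth $K$, Lemma 3.1(ii) then gives $u_1=u_2$. A single-valued upper semicontinuous mapping is continuous, which proves (ii).

For (iii), put $\theta=\kappa/(1+\kappa)$. If $d>\delta$, then (3.5) gives $\Delta\le C\sqrt{d\delta}$, and Lemma 3.1(iii) yields

$$d\le C\big((d\delta)^{\theta/2}+\delta\big)\le C(d\delta)^{\theta/2}.$$

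Hence $d\le C\delta^{\theta/(2-\theta)}=C\delta^{\kappa/(2+\kappa)}$. This bound also holds if $d\le\delta$. Substituting it in (3.7) gives the exponent for $R$. □

**Remark 3.1.** (i) The weaker monotonicity conditions used in [1] do not suffice. On $K=R^n$, the mapping $G(x)=\{tx:1\le t\le2\}$ is pseudomonotone and strongly monotone with respect to $0$, and $f(x)=\frac12\|x\|^2$.

(ii) Suppose that $K=R^n$ and $G=\nabla\varphi$ in Theorem 3.1. The classical path-perturbation argument [10] then gives exponent $1/2$. Indeed, every $C^1$ path $y$ satisfies $-\frac{d}{dt}\varphi(y)\le f(y)+\frac12\|\dot y\|^2$, with equality along $\dot x=-G(x)$. Compare $x(t)$ with $x(t)\pm(1-t/\tau)h$ on $[0,\tau]$, where $h$ is small and $\tau=\|h\|^{1/2}$. This gives, locally uniformly in $x=x(0)$,

$$\varphi(x+h)+\varphi(x-h)-2\varphi(x)\le C\tau\|h\|+\|h\|^2/\tau\le C\|h\|^{3/2}.$$

As $\varphi$ is convex, $\nabla\varphi$ is locally $1/2$-Hölder.

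## 4. Sharpness

In all the examples below, $G$ is strongly monotone and $f$ is convex. By Lemma 2.1(ii), they satisfy the hypothesis of [1, Proposition 3.1] for every $\lambda>0$.

**Theorem 4.1.** *The set $K$ is smooth if and only if every monotone $G$ for which $\phi_f(\cdot;\lambda)$ is differentiable on $R^n$ for some $\lambda>0$ is single-valued on $\operatorname{int}K$.*

**Proof.** One implication is Theorem 3.1(ii). Suppose that $N_K(p)$ is not a ray for some $p\in\partial K$, and fix any $x_0\in\operatorname{int}K$. By (3.2), there are distinct $\zeta_1,\zeta_2\in N_K(p)$ with $\langle\zeta_i,p-x_0\rangle=1$. Define

$$\omega(x)=\max_i\langle\zeta_i,p-x\rangle,\qquad G(x)=x-p+\partial\omega(x).$$

Then $G$ is strongly monotone, and $G(x_0)$ is a nondegenerate segment. Since $-\partial\omega(x)\subset N_K(p)$, we have $P_K(x-u)=p$ for all $u\in G(x)$. By (2.1), $f(x)=\frac12\|x-p\|^2+\omega(x)$, which is convex. □

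For the exponents we need two planar constructions. The first rotates each vector through a small, irregular angle, which leaves its norm unchanged. We write $e_1=(1,0)$ and $e_2=(0,1)$.

**Lemma 4.1.** *There are $c_0>0$ and a continuous mapping $T=(T_1,T_2):R^2\times[0,1]\to R^2$ such that $\|T(x,m)\|=\|x\|$ and*

$$\langle T(x,m)-T(x',m'),x-x'\rangle\ge\tfrac12\|x-x'\|^2-\tfrac12(m-m')^2.\tag{4.1}$$

*Moreover, $T_2(e_1,m)=\sin(c_0\sqrt m)$, and $T_2(e_1+se_2,0)\sim c_0s^{1/3}$ as $s\downarrow0$.*

**Proof.** Put

$$A=(a^2+m^3)^{1/6},\qquad U(a,m)=\frac{a+m^{3/2}}{A^2},\qquad U(0,0)=0.$$

Then $|U|\le2A$, so $U$ is continuous. For $m>0$, with $b=m^{3/2}$, its partial derivatives are

$$U_a=\frac{a^2-2ab+3b^2}{3A^8},\qquad U_m=\sqrt m\,\frac{3a^2-2ab+b^2}{2A^8}.$$

Since $A^6=a^2+b^2$ and $\sqrt m\le A$, we obtain

$$\frac1{6A^2}\le U_a\le\frac2{A^2},\qquad|U_m|\le\frac3A.\tag{4.2}$$

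Choose a smooth $\chi:R^2\to[0,1]$, equal to $1$ near $e_1$ and supported in $\|x-e_1\|<1/2$. Let $T(x,m)$ be the rotation of $x$ through the angle

$$\theta=c_0\chi(x)U(x_2,m).$$

All assertions except (4.1) are immediate.

Below, $a=x_2$, and $C$ is independent of the small number $c_0$. On the support of $\chi$ we have $A\le2$, $|\theta|\le2c_0A$ and $|x_2|\le A^3$. Hence $1/4\le T_1\le3/2$ and $|T_2|\le CA$ there. For $m>0$ and $(\xi,s)\in R^2\times R$,

$$\langle DT(\xi,s),\xi\rangle=\cos\theta\,\|\xi\|^2+c_0(T_1\xi_2-T_2\xi_1)\big(U\langle\nabla\chi,\xi\rangle+\chi(U_a\xi_2+U_ms)\big).$$

On the support of $\chi$, (4.2) and completion of the square in $\xi_2/A$ give

$$\begin{aligned}(T_1\xi_2-T_2\xi_1)(U_a\xi_2+U_ms)&\ge\frac{\xi_2^2}{24A^2}-C\frac{|\xi_2|}{A}(|\xi_1|+|s|)-C|\xi_1s|\\&\ge-C(\xi_1^2+s^2).\end{aligned}$$

Thus $\langle DT(\xi,s),\xi\rangle\ge(1-Cc_0)\|\xi\|^2-Cc_0s^2$ for all $x$ and all $m>0$. Choose $c_0$ with $Cc_0\le1/2$. Integration along segments proves (4.1) for $m,m'>0$, and continuity gives the remaining cases. □

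The second construction has enough excess monotonicity to absorb the negative term in (4.1).

**Lemma 4.2.** *Let $0\le\kappa<1$, $\sigma=\kappa/(2+\kappa)$ and*

$$K_0=\{y\in R^2:y_2\ge|y_1|^{1+\kappa}/(1+\kappa)\}.$$

*There are continuous mappings $G_0:R^2\to R^2$ and $m:R^2\to[0,1]$ such that $m(e_2)=0$, the gap function $f_0$ of $(G_0,K_0)$ is convex, and*

$$\langle G_0(y)-G_0(y'),y-y'\rangle\ge\tfrac12\|y-y'\|^2+(m(y)-m(y'))^2.\tag{4.3}$$

*In addition, for some $c>0$ and all small $s>0$:*

(i) *if $\kappa=0$, then $m(e_2+se_1)\ge c\sqrt s/\log(1/s)$;*

(ii) *if $\kappa>0$, then $m(e_2+se_1)=cs^{(1+\sigma)/2}$ and $\|G_0(e_2+se_1)-G_0(e_2)\|\ge cs^\sigma/2$.*

**Proof.** (i) Put $\ell(t)=1+\log(1/t)$. Let $\psi$ be the odd function given by

$$\psi(t)=\frac1{2\ell(t)}\quad(0<t\le1),\qquad\psi(t)=1-\frac1{2t}\quad(t\ge1).$$

It is increasing and locally absolutely continuous, and $|\psi|\le1$. The even function $t\psi(t)$ is convex: its derivative is $(\ell^{-1}+\ell^{-2})/2$ on $(0,1]$ and $1$ on $[1,\infty)$. Define

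$$G_0(y)=y+(\psi(y_1),1),\qquad m(y)=\int_0^{\min\{|y_1|,1\}}\sqrt{\psi'(t)}\,dt.$$

Since $y-G_0(y)\in N_{K_0}(0)$, (2.1) gives the convex function

$$f_0(y)=\tfrac12\|y\|^2+y_1\psi(y_1)+y_2.$$

The Cauchy–Schwarz inequality gives $m\le1$ and

$$(m(y)-m(y'))^2\le(y_1-y_1')(\psi(y_1)-\psi(y_1')),$$

which proves (4.3). Finally, $\psi'(t)=1/(2t\ell(t)^2)$ on $(0,1)$. Integrating its square root over $[s/2,s]$ gives the lower bound.

(ii) Put $q=1+1/\kappa>2$ and

$$\pi(a)=\big(-\operatorname{sgn}(a)|a|^{q-1},\ |a|^q/(1+\kappa)\big).$$

This is a $C^1$ parametrization of $\partial K_0$, with $\pi'(0)=0$ and $-(a,1)\in N_{K_0}(\pi(a))$. For $\|y-e_2\|\le1/2$ and small $|a|$, define

$$E(y,a)=\langle(a,1),y-\pi(a)\rangle=ay_1+y_2+|a|^q/q,$$

$$t(y,a)=\frac{y_2+\langle y,\pi(a)\rangle-\frac12\|\pi(a)\|^2}{E(y,a)},\qquad\Psi(y,a)=t(y,a)(a,1)-\pi(a).$$

These functions are $C^1$, with $t(y,0)=1$ and $\Psi(y,0)=e_2$. For small $|a|$ we have $t>0$, so $P_{K_0}(-\Psi(y,a))=\pi(a)$. By (2.1),

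$$g(y,y+\Psi(y,a))=\tfrac12\|y-\pi(a)\|^2+tE=\tfrac12\|y\|^2+y_2.\tag{4.4}$$

Next,

$$\partial_at=\frac{\langle y-\pi,\pi'\rangle-t\,\partial_aE}{E}=O(|y_1|+|a|^{q-1}).$$

Therefore, uniformly on the disc and for small $|a|$,

$$\partial_a\Psi_1\ge\tfrac12,\qquad|\partial_a\Psi_2|\le C(|y_1|+|a|^{q-1}).\tag{4.5}$$

Also $D_y\Psi\to0$ uniformly as $a\to0$.

Choose a smooth $\chi:R^2\to[0,1]$, equal to $1$ near $e_2$ and supported in $\|y-e_2\|<1/2$. For small $c>0$, put

$$a(y)=c\chi(y)^2\operatorname{sgn}(y_1)|y_1|^\sigma,\qquad m(y)=c\chi(y)|y_1|^{(1+\sigma)/2}.$$

Let $G_0(y)=y+\Psi(y,a(y))$ on the disc and $G_0(y)=y+e_2$ elsewhere. By (4.4) on the disc and (2.1) outside it, $f_0(y)=\frac12\|y\|^2+y_2$. The assertions in (ii) follow from the definitions and (4.5).

It remains to prove (4.3). For $y_1\ne0$, put $w=c\sigma\chi^2|y_1|^{\sigma-1}$, so that $\nabla a=we_1+O(c)$. Since $\sigma(q-1)=(1-\sigma)/2$, (4.5) gives

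$$|\partial_a\Psi_2(y,a(y))|\le C|y_1|^{(1-\sigma)/2},\qquad\text{and so}\qquad w|\partial_a\Psi_2|^2\le Cc.$$

Hence, uniformly as $c\to0$,

$$\begin{aligned}\langle DG_0\,\xi,\xi\rangle&\ge(1-o(1))\|\xi\|^2+w\big(\tfrac12\xi_1^2-|\partial_a\Psi_2|\,|\xi_1\xi_2|\big)\\&\ge(1-o(1))\|\xi\|^2+\tfrac14w\xi_1^2.\end{aligned}$$

On the other hand, $\langle\nabla m,\xi\rangle^2\le(2c/\sigma)w\xi_1^2+Cc^2\|\xi\|^2$. For sufficiently small $c$ we thus have

$$\langle DG_0(y)\xi,\xi\rangle\ge\tfrac12\|\xi\|^2+\langle\nabla m(y),\xi\rangle^2\qquad(y_1\ne0).$$

On a segment not contained in $\{y_1=0\}$, both $G_0$ and $m$ are absolutely continuous. Integration and Jensen's inequality give (4.3) for its endpoints. The general case follows by continuity. □

**Theorem 4.2.** *The exponents in Theorem 3.1 are optimal. More precisely, there are continuous, strongly monotone mappings $G$ with convex $f$ of each of the following kinds.*

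(i) *$K=R^n$, for any $n\ge2$, and $\phi_f(x;\lambda)=\frac{\lambda}{1+2\lambda}\|x\|^2$, but $G=R$ is not locally Hölder with any exponent above $1/3$.*

(ii) *$K\subset R^4$ is of class $C^{1,\kappa}$, for any given $0<\kappa<1$. Near one interior point, $G$ is not Hölder with any exponent above $\frac{\kappa}{2+\kappa}$, and $R$ is not Hölder with any exponent above $\frac{1+\kappa}{4+2\kappa}$.*

(iii) *$K\subset R^4$ is a polyhedral cone. Near one interior point, $R$ is not Hölder with any exponent above $1/4$.*

**Proof.** For (i), take $T(\cdot,0)$ in the first two coordinates and the identity in the others. By Lemma 4.1, this mapping is strongly monotone and has the stated irregularity. Moreover, $f(x)=\frac12\|G(x)\|^2=\frac12\|x\|^2$, which gives the formula for $\phi_f$.

For (ii) and (iii), apply Lemma 4.2 with $\kappa>0$ and $\kappa=0$, respectively, and put

$$K=R^2\times K_0,\qquad G(x,y)=\big(T(x,m(y)),\,G_0(y)\big).$$

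Adding (4.1) and (4.3) shows that $G$ is strongly monotone with modulus $1/2$. Its gap function is $\frac12\|x\|^2+f_0(y)$, which is convex.

Consider the interior point $(e_1,e_2)$. The assertion about $G$ follows from Lemma 4.2(ii). The second coordinate of $R(e_1,e_2+se_1)$ is

$$\sin\big(c_0\sqrt{m(e_2+se_1)}\big),$$

which vanishes at $s=0$. If $\kappa>0$, it has order $s^{(1+\sigma)/4}=s^{(1+\kappa)/(4+2\kappa)}$ as $s\downarrow0$. If $\kappa=0$, it is at least a positive multiple of $s^{1/4}/\sqrt{\log(1/s)}$ for small $s>0$. □

## 5. Global estimates

Now let $K=R^n$, so that $\sqrt{2f(x)}=\operatorname{dist}(0,G(x))$. When this scalar function is globally Lipschitz, the estimate of Section 3 has a global form that does not depend on the dimension.

**Theorem 5.1.** *Let $K=R^n$, let $G$ be monotone, and let $\sqrt{2f}$ be Lipschitz with constant $L>0$. Then $G$ is single-valued, and for all $x,y\in R^n$,*

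$$\|G(x)-G(y)\|^3\le80L\max\{\|G(x)\|,\|G(y)\|\}^2\,\|x-y\|.\tag{5.1}$$

*Moreover, if $0<\gamma\le1/(100L)$, then*

$$\|G(x)-G(x-\gamma G(x))\|^2\le\tfrac12\|G(x)\|^2.\tag{5.2}$$

**Proof.** Theorem 3.1(ii) gives single-valuedness. Put $u=G(x)$, $v=G(y)$, $d=\|u-v\|$, $\delta=\|x-y\|$ and $M=\max\{\|u\|,\|v\|\}$.

Apply Lemma 2.2 to these two points with $\tau=L$. It gives $\|G(z)\|\le\|\bar u\|+L\|z-\bar x\|$. Since $\|G(\cdot)\|$ is $L$-Lipschitz,

$$M\le\|G(z)\|+L\|z-\bar x\|+L\delta/2\le\|\bar u\|+2\sqrt{L\varepsilon}+L\delta/2.$$

The parallelogram law gives $d^2/4\le M^2-\|\bar u\|^2\le2M(M-\|\bar u\|)$. Hence

$$d^2\le4ML\delta+8M\sqrt{L\langle u-v,x-y\rangle}.\tag{5.3}$$

Assume $d>0$ and put $X=d^{3/2}/(M\sqrt{L\delta})$. Multiplying (5.3) by $d$ and using $d\le2M$, we obtain $X^2\le8+8X$. Thus $X^2\le(4+\sqrt{24})^2<80$, which proves (5.1).

For (5.2), assume $u\ne0$ and take $y=x-\gamma u$. Put $\eta=\gamma L$ and $s=d^2/\|u\|^2$. Then $(1-\eta)\|u\|\le\|v\|\le(1+\eta)\|u\|$, and

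$$\langle u-v,x-y\rangle=\tfrac\gamma2\big(\|u\|^2-\|v\|^2+d^2\big)\le\gamma\|u\|^2(\eta+s/2).$$

Substitution in (5.3) yields

$$s\le(1+\eta)\big(4\eta+8\sqrt{\eta^2+\eta s/2}\big).$$

If $s>1/2$, division by $s$ gives $1\le1.01\,(0.08+8\sqrt{0.0104})<0.91$, a contradiction. □

Consider Korpelevich's extragradient method [18],

$$y_k=x_k-\gamma G(x_k),\qquad x_{k+1}=x_k-\gamma G(y_k).\tag{5.4}$$

Its usual analysis [18,19] needs a Lipschitz estimate only between $x_k$ and $y_k$. Inequality (5.2) supplies that estimate.

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, run (5.4) with $0<\gamma\le1/(100L)$, and put $\bar y_N=\frac1N\sum_{k=0}^{N-1}y_k$.*

(i) *For every $z\in R^n$ and $N\ge1$,*

$$\langle G(z),\bar y_N-z\rangle\le\frac{\|x_0-z\|^2}{2\gamma N}.$$

(ii) *If (1.1) is solvable, then $x_k$ converges to a solution.*

(iii) *If $G$ is also strongly monotone with respect to a solution $x^*$, with modulus $\mu$, then*

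$$\|x_k-x^*\|^2\le(1-\gamma\mu)^k\|x_0-x^*\|^2.$$

**Proof.** Expanding squares and applying (5.2), we get

$$\begin{aligned}\|x_{k+1}-z\|^2&=\|x_k-z\|^2-2\gamma\langle G(y_k),y_k-z\rangle+\gamma^2\big(\|G(x_k)-G(y_k)\|^2-\|G(x_k)\|^2\big)\\&\le\|x_k-z\|^2-2\gamma\langle G(y_k),y_k-z\rangle-\tfrac12\|x_k-y_k\|^2.\end{aligned}\tag{5.5}$$

Monotonicity gives $\langle G(y_k),y_k-z\rangle\ge\langle G(z),y_k-z\rangle$. Summing (5.5) proves (i).

If $z$ is any solution, (5.5) shows that $\|x_k-z\|$ is nonincreasing and that $G(x_k)\to0$. By continuity, a cluster point of $(x_k)$ is a solution. Taking that point as $z$ proves (ii).

In case (iii), $\mu\|x-x^*\|\le\|G(x)\|\le L\|x-x^*\|$ for all $x$, so $2\gamma\mu\le1/2$. With $z=x^*$, the decrease in (5.5) is therefore at least

$$2\gamma\mu\big(\|y_k-x^*\|^2+\|x_k-y_k\|^2\big)\ge\gamma\mu\|x_k-x^*\|^2.$$

This proves (iii). □

**Remark 5.1.** The mapping of Theorem 4.2(i) satisfies these assumptions with $L=1$, although it is no better than $1/3$-Hölder. For a general $1/3$-Hölder monotone mapping, the standard gap estimate is $O(N^{-2/3})$ [19]. Theorem 5.2(i) gives the $O(N^{-1})$ rate of the Lipschitz case. We do not claim that the constants $80$ and $100$ are optimal.
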